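# THE NUMBER OF CONTINUITY CLASSES OF THE LEAST-NORM LINEAR PROGRAMMING SOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least-norm solution of $m$ linear equations in $n$ unknowns is continuous on each of $\min\{m,n\}+1$ classes of data, those of constant rank. It is shown that for stable canonical linear programs with an $m\times n$ matrix, the least possible number of such classes is exactly $mn+1$. Every rule for selecting a primal-dual solution of these programs needs at least $mn-\min\{m,n\}+1$ classes. If the least norm is at most $R$ and jumps of size $\eta>0$ are tolerated, then $\lceil R^2/\eta^2\rceil$ classes suffice for the least-norm solution, and for sufficiently large $m$ and $n$ no rule needs fewer. On stable programs with $m,n\ge7$ and $\eta\le R$, the least-norm solution needs a number of classes of exact order $\min\{mn,R^2/\eta^2\}$.

AMS Subject Classifications: 90C05, 90C31, 03D78

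Key Words: Linear programming, Least-norm solution, Stability, Discontinuity

## SIGNIFICANCE AND EXPLANATION

The smallest solution of a system of linear equations can jump when the coefficients are changed slightly, but only if the rank changes. We ask whether linear programs have a label that does the work of the rank, and how many values it must take. The number turns out to be about as large as the number of coefficients, however the solution is chosen. If small jumps are ignored, the size of the smallest solution is itself an adequate label, and for large programs no other choice of solution does better.

## 1. Introduction

A linear program may have many solutions, and choosing the one of least norm makes the solution a function of the data. Mangasarian [6] obtained this solution by minimizing a smooth convex function whose coefficients depend continuously on the data. The solution itself is not continuous. In this work we determine how discontinuous it is, and how much could be gained by choosing a different solution.

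For data $d=(A,b,c)$, with $A$ an $m\times n$ matrix, consider the dual programs

$$\text{maximize } c^Tx\quad\text{subject to}\quad y=b-Ax,\quad (x,y)\ge0,\tag{1}$$

$$\text{minimize } b^Tu\quad\text{subject to}\quad v=A^Tu-c,\quad (u,v)\ge0.\tag{2}$$

Put $k=m+n$, $z=(x,u)$ and $w=(v,y)$. The optimal pairs are described by

$$w=Mz+q\ge0,\quad z\ge0,\quad q^Tz=0,\qquad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\quad q=\begin{pmatrix}-c\\b\end{pmatrix}.\tag{3}$$

Let $Z(d)$ be the set of solutions $(z,w)$ of (3). When it is nonempty, let $\sigma(d)$ be its point of least 2-norm and let $\mu(d)=\|\sigma(d)\|^2$. By [6, Theorem 1] the function

$$f(r,\alpha)=q^Tr+\tfrac12\|(M^Tr-\alpha q)_+\|^2+\tfrac12\|(-r)_+\|^2\tag{4}$$

then attains its minimum, and at every minimizer

$$\sigma(d)=\big((M^Tr-\alpha q)_+,\,(-r)_+\big),\qquad \mu(d)=-2f(r,\alpha).\tag{5}$$

A second least-norm solution in [6] leaves the slacks $w$ out of the norm. It is obtained from a convex quadratic program in $2k+1$ nonnegative variables. Our results and proofs apply to it as well, if $Z(d)$ is taken to consist of the vectors $z$ alone.

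Let $\Sigma$ be the set of data with $Z(d)$ nonempty. Let $\Omega$ be the set of *stable* data, those with $Z(d)$ nonempty and bounded. A subscript $R$ on either set adds the condition $\mu(d)\le R^2$.

A *rule* on a set $T\subset\Sigma$ is any function $\rho$ with $\rho(d)\in Z(d)$. For $\eta\ge0$, a subset $C$ of $T$ is an *$\eta$-class* if

$$\limsup_i\|\rho(d^i)-\rho(d)\|\le\eta\quad\text{whenever } d^i\to d\text{ with } d^i,d\in C.$$

We write $N_\eta(\rho,T)$ for the least number of $\eta$-classes into which $T$ can be partitioned. No regularity is required of the rule or of the classes. Thus $N_0(\sigma,T)$ is the least number of values of a label whose constancy guarantees continuity of the least-norm solution.

For linear equations the rank is such a label [10]. The quantity $N_0$ is known in computable analysis as the cardinal of discontinuity. Ziegler [12] determined it for null vectors and for symmetric diagonalization, where it is linear in the dimension. Pauly [7] classified the discontinuity of bounded linear inequalities and of games of unrestricted size, and also examined $2\times2$ zero-sum games. For linear programs, conditions for continuity and stability are given in [3,8,11], and consequences of discontinuity for computation with inexact data in [1]. We know of no earlier determination of $N_0$, or of its order of growth, for linear programs of a given size.

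Our principal result (Theorem 1) is that

$$N_0(\sigma,\Omega)=mn+1.$$

No other rule saves more than $\min\{m,n\}$ classes (Theorem 2). For $\eta>0$, the minimum value of (4) sorts $\Sigma_R$ into $\lceil R^2/\eta^2\rceil$ classes, and in sufficiently high dimensions no rule improves on this by even one class (Theorem 3). For $m,n\ge7$ we also determine $N_\eta(\sigma,\Omega_R)$ up to an absolute constant factor (Theorem 4). Section 4 applies these results to the gradient algorithm of [6] and to the size of parameter-free reformulations.

Two known facts will be used. Below, $e$ denotes a vector of ones and $G_i$ the $i$th row of a matrix $G$.

**(F1)** (Robinson [8]) The set $\Omega$ is open. If $d\in\Omega$, every open set containing $Z(d)$ contains $Z(d')$ for all $d'$ near $d$.

**(F2)** (See [4]) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set-valued map with nonempty values has a semialgebraic selection. The points of discontinuity of a semialgebraic map on a nonempty semialgebraic set $T$ form a semialgebraic set of dimension less than $\dim T$.

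## 2. The least-norm solution as a function with $mn+1$ continuity classes

We start with two preliminary results, one for upper bounds and one for lower bounds. The first is the usual Pythagorean property of least-norm points, which is used in a similar way to bound mistakes in online learning [5].

**Lemma 1.** If $d^i\to d$ in $\Sigma$, then

$$\limsup_i\|\sigma(d^i)-\sigma(d)\|^2\le\limsup_i\mu(d^i)-\mu(d).$$

**Proof.** We may assume that the right side is finite. Take a subsequence along which the left side is attained and $\sigma(d^i)$ converges, say to $p$. The conditions (3) are closed, so $p\in Z(d)$. Since $Z(d)$ is convex,

$$\sigma(d)^T(p-\sigma(d))\ge0\quad\text{for all } p\in Z(d).\tag{6}$$

Hence $\|p-\sigma(d)\|^2\le\|p\|^2-\mu(d)$. □

The second result adapts the flag argument of Ziegler [12, Lemma 16]. A *chain* is a sequence $E_0,\dots,E_J$ of nonempty subsets of $\Omega$ such that, for $j<J$, each $d\in E_j$ is the limit of a sequence $d^i\in E_{j+1}$. Step $j$ is *forcing* for $\rho$ and $\eta$ if, for every $d\in E_j$, this sequence can be chosen with

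$$\liminf_i\operatorname{dist}(\rho(d),Z(d^i))>\eta.\tag{7}$$

**Lemma 2.** Let $\rho$ be a rule on a set $T$ that contains all the sets of a chain.

(i) If $\ell$ steps are forcing, then $N_\eta(\rho,T)\ge\ell+1$.

(ii) If $\ell$ of the sets $\rho(E_j)$ are at mutual distances greater than $\eta$, then $N_\eta(\rho,T)\ge\ell$.

**Proof.** Fix a partition into $\eta$-classes. We choose open sets $\Omega=U_0\supset U_1\supset\cdots$ and points $d_j\in E_j\cap U_j$ in succession. For each $\eta'>\eta$, the point $d_j$ has an open neighborhood $V_j(\eta')\subset U_j$ in which all members $d$ of its class satisfy $\|\rho(d)-\rho(d_j)\|<\eta'$.

(i) At a step that is not forcing, take $U_{j+1}=U_j$. At a forcing step, choose $\eta'$ strictly between the two sides of (7) for $d=d_j$, and take

$$U_{j+1}=\{d\in V_j(\eta')\mid \operatorname{dist}(\rho(d_j),Z(d))>\eta'\}.$$

This set is open by (F1), meets $E_{j+1}$ by (7), and misses the class of $d_j$. So the points $d_j$ at forcing steps, together with $d_J$, lie in distinct classes.

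(ii) We may assume $\ell\ge2$. Let $\eta'$ be the least of the mutual distances, and take $U_{j+1}=V_j(\eta')$ at every step. The points $d_j$ in the $\ell$ distinguished sets then lie in distinct classes. □

We now construct a long chain. Successive perturbations of one row reduce a simplex of primal solutions to a vertex. One more perturbation opens the vertex into a small simplex, on which the next row can act.

**Lemma 3.** Let $\eta=0$. There is a chain with $mn$ steps, all of which are forcing for $\sigma$. For every rule on $\Omega$, at least $m(n-1)$ of these steps are forcing.

**Proof.** Consider the data

$$A=ee^T+G,\qquad b=e,\qquad c=\theta e,\qquad\theta>0.$$

Say that they are at *stage $i$*, where $1\le i\le m$, if the following hold.

- The rows $G_l$ are zero for $l>i$ and nonzero for $l<i$.
- The set $P=\{x\ge0\mid e^Tx=1,\ G_lx\le0\text{ for } l<i\}$ is a simplex of dimension $n-1$.
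- $G_ix\ge0$ on $P$, and the face $F=\{x\in P\mid G_ix=0\}$ is nonempty.

The primal constraints read $Gx\le(1-e^Tx)e$, $x\ge0$. A feasible $x$ with $e^Tx>1$ would give a point $x/e^Tx$ of $P$ at which $G_i$ is negative. The feasible points with $e^Tx=1$ are those of $F$. Hence $F$ is the primal solution set, the optimal value is $\theta$, and the dual solutions are given by

$$u\ge0,\qquad e^Tu=\theta,\qquad v=G^Tu\ge0.\tag{8}$$

In particular the data are stable.

Form one set of data for each pair $(i,\dim F)$. Order these $mn$ sets by increasing $i$ and, for fixed $i$, by decreasing $\dim F$. The first consists of the data with $G=0$. Two operations lead from each set to the next.

*Shrinking.* Suppose $\dim F\ge1$, and let $F'$ be a facet of $F$. Choose a linear function $h^Tx$ that is nonnegative on $P$ and vanishes there exactly on $F'$. Replace $G_i$ by $G_i+th^T$. For every $t>0$ the data are at stage $i$ with face $F'$, and they tend to the original data as $t\to0$.

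The facets of the simplex $F$ have no common point. For any rule $\rho$ we can therefore choose $F'$ to miss the $x$-part of $\rho(d)$. So these $m(n-1)$ steps are forcing for every rule.

*Releasing.* Suppose $F=\{p\}$ and $i<m$. Replace $G_i$ by $G_i-te^T$, where $t>0$ is less than the values of $G_i$ at the other vertices of $P$. The new row is nonzero, and it cuts from $P$ a simplex of dimension $n-1$ containing $p$. The new data are at stage $i+1$, with this simplex as primal solution set. Constraint $i$ is now slack at $p$, so $u_i=0$ in every dual solution.

To see that releasing is forcing for $\sigma$, it suffices to show that the least-norm solution before the release has $\bar u_i>0$. Suppose that $\bar u_i=0$, and let $x^0$ be in the relative interior of $P$. Since $P$ spans $\mathbb R^n$, we have $x^0>0$ and $G_lx^0<0$ for $l<i$. By (8),

$$0\le\bar v^Tx^0=\sum_{l<i}\bar u_l\,G_lx^0\le0.$$

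Thus $\bar v=0$ and $\bar u_1=\dots=\bar u_i=0$.

On the other hand, $G_i$ is nonnegative on the cone generated by $P$. By the Farkas lemma, (8) has a solution $u'$ supported on $\{1,\dots,i\}$. Let $p'\in Z(d)$ be obtained from $\sigma(d)$ by substituting this dual solution. Then

$$\sigma(d)^T(p'-\sigma(d))=-\|\bar u\|^2<0,$$

which contradicts (6). So the $m-1$ releasing steps are forcing for $\sigma$.

Finally, place the single program $(ee^T,e,0)$ at the head of the chain. Its solutions are $x\ge0$, $e^Tx\le1$, $u=0$, so it is stable. Its least-norm $x$ minimizes $\|x\|^2+m(1-e^Tx)^2$, or $\|x\|^2$ if slacks are omitted, and in either case $e^Tx<1$. All solutions for $(ee^T,e,\theta e)$ with $\theta>0$ have $e^Tx=1$. Letting $\theta\to0$ gives one more forcing step for $\sigma$. The total is $m(n-1)+(m-1)+1=mn$. □

We can now prove our first principal result. The dimension reduction in its proof is an instance of the generic continuity of semialgebraic set-valued maps [2]. Invariance under scaling makes the resulting count exact.

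**Theorem 1.** For all $m,n\ge1$,

$$N_0(\sigma,\Omega)=mn+1,\qquad mn+1\le N_0(\sigma,\Sigma)\le mn+m+n+1.$$

**Proof.** The lower bounds follow from Lemmas 2 and 3.

For the upper bounds, let $T_0$ be $\Omega$ or $\Sigma$. Let $T_{j+1}$ consist of those $d\in T_j$ for which there are $p\in Z(d)$ and a sequence $d^i\to d$ in $T_j$ such that $\operatorname{dist}(p,Z(d^i))$ does not tend to zero. These sets are semialgebraic by (F2).

If $d\in T_j\setminus T_{j+1}$ and $d^i\to d$ in $T_j$, then $\operatorname{dist}(\sigma(d),Z(d^i))\to0$. Hence $\limsup\mu(d^i)\le\mu(d)$, and $\sigma(d^i)\to\sigma(d)$ by Lemma 1. Thus each $T_j\setminus T_{j+1}$ is a $0$-class.

If $d\in T_{j+1}$, take a rational point $p'$ sufficiently close to the corresponding $p$. The semialgebraic function $\operatorname{dist}(p',Z(\cdot))$ on $T_j$ is then discontinuous at $d$. By (F2), $T_{j+1}$ is covered by countably many semialgebraic sets of dimension less than $\dim T_j$. Since semialgebraic dimension equals Hausdorff dimension, it follows that

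$$\dim T_j\le mn+m+n-j\quad\text{whenever } T_j\ne\emptyset.\tag{9}$$

This proves the bound for $\Sigma$.

Now let $T_0=\Omega$, and arrange the data in the bordered matrix

$$\begin{pmatrix}A&b\\c^T&0\end{pmatrix}.$$

Multiplying its rows and columns by fixed positive numbers is a linear automorphism of the data space. It transforms all the solution sets by one fixed positive diagonal matrix. Hence each $T_j$ is invariant under these scalings.

Consider the bipartite graph whose $m+n+2$ vertices are the rows and columns of the bordered matrix, and whose edges are its nonzero entries. Taking logarithms of the absolute values of these entries shows that the dimension of the orbit of $d$ is the rank of the incidence matrix of the graph. This rank is $m+n+2$ minus the number of components.

For stable $d$, every component contains the last row or the last column. Otherwise there is a nonempty set $B\subset\{1,\dots,k\}$ with $q_B=0$ and $M_{ij}=0$ for $i\notin B$, $j\in B$. The symmetric game with matrix $M_{BB}$ has value zero. So there is a nonzero $h\ge0$, supported on $B$, with $Mh\ge0$ and $q^Th=0$. Adding positive multiples of $(h,Mh)$ to a solution of (3) then contradicts boundedness.

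Thus there are at most two components, and every nonempty $T_j$ has dimension at least $m+n$. By (9), $T_{mn+1}$ is empty. The sets $T_j\setminus T_{j+1}$, $0\le j\le mn$, form the required partition. □

If $A$ is held fixed, the argument leading to (9) gives at most $m+n+1$ classes. The quadratic count is therefore due to perturbations of the matrix. The next result shows that changing the selection rule does not remove it.

**Theorem 2.** Every rule $\rho$ on $\Omega$ satisfies $N_0(\rho,\Omega)\ge mn-\min\{m,n\}+1$.

**Proof.** The substitution

$$(A,b,c)\mapsto(-A^T,-c,-b)\tag{10}$$

interchanges (1) and (2), so we may assume $m\le n$. Lemmas 2 and 3 give $N_0(\rho,\Omega)\ge m(n-1)+1$. □

## 3. The least-norm solution when small jumps are tolerated

With a positive tolerance there is an explicit label, which by (5) can be read from the minimum value of $f$. It applies to unstable programs too.

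**Theorem 3.** Let $R,\eta>0$ and $N=\lceil R^2/\eta^2\rceil$.

(i) For all $m$ and $n$, the sets $\{d\in\Sigma_R\mid (j-1)\eta^2\le\mu(d)\le j\eta^2\}$, $1\le j\le N$, are $\eta$-classes for $\sigma$. Hence $N_\eta(\sigma,\Sigma_R)\le N$.

(ii) If $m$ and $n$ are sufficiently large in terms of $R/\eta$, then every rule $\rho$ on $\Omega_R$ satisfies $N_\eta(\rho,\Omega_R)\ge N$.

**Proof.** Part (i) follows from Lemma 1, since subsets of $\eta$-classes are $\eta$-classes.

For (ii) put $\ell=N-1$, which we may assume positive. Since $\ell\eta^2<R^2$, we can choose $\gamma>0$ and an integer $s$, the latter depending only on $R/\eta$, with

$$\ell\gamma^2<R^2,\qquad \gamma^2(1-1/s)>\eta^2.$$

Let $m\ge\ell$ and $n\ge\ell s$, and choose $\varepsilon>0$ with $\ell\gamma^2+2k\varepsilon^2\le R^2$.

Form $\ell$ disjoint blocks of $s$ variables, and let constraint $i\le\ell$ say that the sum of block $i$ is at most $\gamma$. Make all remaining rows and columns of $A$ zero, with $b_i=\varepsilon$ and $c_j=-\varepsilon$ there. Let $E_j$ consist of the programs in which $c$ has exactly one nonzero entry, lying in $(0,\varepsilon]$, in each of the first $j$ blocks, and vanishes on the other blocks.

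In any solution, each block together with its slack has norm at most $\gamma$, and all other components are at most $\varepsilon$. Hence $E_j\subset\Omega_R$.

The mean squared distance from any point of $\mathbb R^s$ to the $s$ coordinate vectors of length $\gamma$ is at least $\gamma^2(1-1/s)$. So, for $d\in E_j$ with $j<\ell$, one of these vectors is farther than $\eta$ from block $j+1$ of $\rho(d)$. An arbitrarily small positive entry of $c$ forces that block to equal this vector. Thus $E_0,\dots,E_\ell$ is a chain with $\ell$ forcing steps, and Lemma 2 applies. □

The jumps in Lemma 3 occur on ever smaller scales. We next show that a fixed fraction of $mn$ jumps can all be as large, up to a constant factor, as Lemma 1 permits.

**Lemma 4.** Let $L$ be a power of $4$, let $Q$ be an integer with $1\le Q\le32L$, and let $m\ge5Q+2$ and $n\ge L+3$. For every $\eta<(200QL)^{-1/2}$ there is a chain in $\Omega_2$ for which $QL$ of the sets $\sigma(E_j)$ are at mutual distances greater than $\eta$.

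**Proof.** We first choose $QL$ points in $\mathbb R^3$. We then construct programs whose least-norm solutions approximate these points in their first three coordinates.

*The points.* Divide the unit square into $L$ equal squares, and list their centers $h_1,\dots,h_L$ in the order of the Hilbert curve [9]. In this order the successive blocks of $4^r$ squares fill larger squares, and consecutive larger squares share a side. Taking the least $r$ with $4^r\ge|j-l|$ gives

$$1/L\le\|h_j-h_l\|^2\le20|j-l|/L\qquad(j\ne l).$$

Put $\kappa=(200Q)^{-1/2}$. In orthonormal coordinates of $\mathbb R^3$ whose first axis is along $e$, define

$$\omega_j=\Big(\sqrt{1-\kappa^2\|h_j\|^2},\ \kappa h_j\Big),\qquad \gamma_{sj}=\exp\big(40\kappa^2(2s+j/L)\big)\,\omega_j$$

for $0\le s<Q$ and $1\le j\le L$. In the same coordinates, let $\nu_1,\dots,\nu_4$ be the vectors $(1,\pm2\kappa,\pm2\kappa)$.

Since $\kappa\|h_j\|\le1/10$, each $\gamma_{sj}$ is positive in the original coordinates and is a nonnegative combination of the $\nu_i$. Also $1\le\|\gamma_{sj}\|\le3/2$, so $e^T\gamma_{sj}<3$. We need three further properties:

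$$\gamma_{sj}^T\gamma_{sl}\ge\|\gamma_{sj}\|^2\qquad(j\le l),\tag{11}$$

$$\nu_i^T\gamma_{sj}\ge\nu_i^T\gamma_{s'l}\qquad(s'<s),\tag{12}$$

$$\|\gamma_{sj}-\gamma_{s'l}\|\ge\kappa/\sqrt L\qquad((s,j)\ne(s',l)).\tag{13}$$

For (11), use $\|\omega_j-\omega_l\|^2\le2\kappa^2\|h_j-h_l\|^2$ to obtain

$$\omega_j^T\omega_l\ge1-20\kappa^2(l-j)/L\ge\exp\big(-40\kappa^2(l-j)/L\big).$$

For (12), note that $|\nu_i^T\omega_j-1|\le6\kappa^2$, whereas

$$\|\gamma_{sj}\|/\|\gamma_{s'l}\|\ge\exp(40\kappa^2)\ge(1+6\kappa^2)/(1-6\kappa^2).$$

For (13), if $j\ne l$ the distance is at least $\|\omega_j-\omega_l\|\ge\kappa/\sqrt L$. If $j=l$ it is at least $80\kappa^2$, which is at least $\kappa/\sqrt L$ because $Q\le32L$.

*The programs.* Write $x=(\xi,\lambda)\in\mathbb R^3\times\mathbb R^{n-3}$ and $a=(0,e)$. For $0<\varepsilon\le1/5$ consider

$$A=ea^T+G,\qquad b=\varepsilon e,\qquad c=\varepsilon a,\qquad\|G\|<\varepsilon.$$

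Keep $G_1=0$, and let $G_2x$ be a small positive multiple of $\varepsilon e^T\xi-3e^T\lambda$. The first constraint is $e^T\lambda\le\varepsilon$. So the primal solution set is

$$X=\{x\ge0\mid e^T\lambda=\varepsilon,\ Gx\le0\}$$

whenever this set is nonempty. In that case every solution has $e^T\xi\le3$, $e^Tu=\varepsilon$, $v=G^Tu$ and $y=-Gx$. Hence the program is stable, and every solution satisfies

$$\|(\lambda,u,v,y)\|\le5\varepsilon.\tag{14}$$

Start with all other rows of $G$ zero, and with the simplex $P=\{\lambda\ge0\mid e^T\lambda=\varepsilon\}$. Carry out phases $s=0,\dots,Q-1$, each of which uses five new rows.

At the start of phase $s$, let $\lambda^1,\dots,\lambda^{n-3}$ be the vertices of $P$. They are linearly independent, so there is a linear map $\Gamma_s$ with $\Gamma_s\lambda^j=\gamma_{s,\min\{j,L\}}$. Put $F_j=\operatorname{conv}\{\lambda^j,\dots,\lambda^{n-3}\}$, and make the following changes in order.

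1. Replace four zero rows by the linear functions $t\,\nu_i^T(\Gamma_s\lambda-\xi)$, $1\le i\le4$. At this point $\lambda$ is confined to $F_1=P$.
2. With a fifth row involving $\lambda$ only, shrink as in Lemma 3 to $F_2,\dots,F_{n-3}$ in turn.
3. Release that row by subtracting $t\,e^T\lambda$. The resulting simplex, which lies in $P$, becomes the next $P$.

Each change has its own parameter $t>0$, which may be arbitrarily small. For each initial sequence of changes, collect all the data that it can produce with $\|G\|<\varepsilon$. Each of these sets lies in the closure of the next.

Suppose that the current face is $F_j$ in phase $s$. Then $(\Gamma_s\lambda^j,\lambda^j)\in X$. Only the rows introduced by change 1 in a phase $s'<s$ need checking. They hold by (12), because $\Gamma_{s'}\lambda^j$ is a convex combination of the $\gamma_{s'l}$. Releasing enlarges $X$, and initially $X$ contains points with $\xi=0$. So all the programs are stable, and (14) gives $\mu\le9/4+25\varepsilon^2\le4$. We therefore have a chain in $\Omega_2$.

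Now let the current face be $F_j$ with $j\le L$. Since $\gamma_{sj}$ is a nonnegative combination of the $\nu_i$, every $(\xi,\lambda)\in X$ satisfies

$$\gamma_{sj}^T\xi\ge\gamma_{sj}^T\Gamma_s\lambda\ge\|\gamma_{sj}\|^2\qquad\text{(by (11))}.$$

Consequently the $\xi$-part $\bar\xi$ of the least-norm solution satisfies

$$\|\bar\xi-\gamma_{sj}\|^2\le\|\bar\xi\|^2-\|\gamma_{sj}\|^2\le\mu-\|\gamma_{sj}\|^2\le25\varepsilon^2\qquad\text{(by (14))}.$$

By (13), the images under $\sigma$ of these $QL$ sets are at mutual distances at least $(200QL)^{-1/2}-10\varepsilon$. This exceeds $\eta$ for small $\varepsilon$. □

**Theorem 4.** For $m,n\ge7$ and $R,\eta>0$,

$$\min\Big\{\frac{mn}{77},\ \frac{R^2}{3200\,\eta^2}\Big\}\le N_\eta(\sigma,\Omega_R)\le\min\Big\{mn+1,\ \Big\lceil\frac{R^2}{\eta^2}\Big\rceil\Big\}.$$

**Proof.** The upper bound follows from Theorems 1 and 3. For the lower bound we may assume $m\le n$, by (10), and $R=2$, by scaling $q$.

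Let $Q_0=\lfloor(m-2)/5\rfloor$, and let $L_0$ be the largest power of $4$ not exceeding $n-3$. Then $m\le11Q_0$ and $n\le7L_0$, so

$$mn/77\le Q_0L_0\le mn/5,\qquad Q_0\le2L_0.\tag{15}$$

Put $K=1/(200\eta^2)$. If $K\le1$ the bound is trivial. Otherwise take the largest power $L$ of $4$ with $L\le L_0$ and $L<K$. Then take the largest integer $Q\le Q_0$ with $QL<K$.

If $L<L_0$, then $Q\le3$ and $QL\ge K/4$. If $L=L_0$, then either $Q=Q_0$ or $QL\ge K/2$. In each case Lemma 4 applies, and Lemma 2(ii) gives

$$N_\eta(\sigma,\Omega_2)\ge QL\ge\min\{mn/77,\ K/4\}.\qquad\square$$

## 4. Computational implications

Consider the gradient algorithm of [6] for (4), started at the origin with step $1/(1+(\|M\|+\|q\|)^2)$. Substituting its $i$th iterate in the first formula of (5) gives a point $\zeta^i(d)$. This point depends continuously on $d$, and it tends to $\sigma(d)$ by [6, Section 4]. Any method with these two properties can appear to converge to many different answers in succession.

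**Corollary 1.** Let $m,n\ge7$, and let $\zeta^i$ be continuous maps on $\Omega$ that converge pointwise to $\sigma$. Let $\delta>0$, and let $\phi$ be any integer function with $\phi(i)>i$. Then there exist

- a program $d\in\Omega_2$,
- points $p_1,\dots,p_N$, with $N\ge mn/77$, at mutual distances greater than $1/(7\sqrt{mn})$, and
- indices $i_1<\phi(i_1)<i_2<\dots<i_N$,

such that

$$\|\zeta^i(d)-p_l\|<\delta\qquad\text{for } i_l\le i\le\phi(i_l),\quad 1\le l\le N.\tag{16}$$

**Proof.** Assume $m\le n$, by (10). By (15), Lemma 4 applies with $Q_0$, $L_0$ and $\eta=1/(7\sqrt{mn})$. Choose $d_j\in E_j$ successively along its chain.

At the $l$th distinguished set, put $p_l=\sigma(d_j)$. Choose $i_l$, beyond all earlier intervals, so large that the inequalities (16) for this $l$ hold at $d_j$. These are finitely many strict inequalities between continuous functions, so they hold on an open neighborhood of $d_j$. Choose all later programs in this neighborhood. The last program chosen is the required $d$. □

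The pauses in (16) survive small perturbations of $d$, so they do not depend on exact degeneracy. This is a worst-case statement, and its construction uses perturbations of widely different sizes.

The quadratic program of [6] avoids an unknown penalty parameter by using $2k+1$ variables. Theorem 2 limits how small any such reformulation can be. The limit holds even if arbitrary continuous computations are free and the original data remain available for recovering the solution.

**Corollary 2.** Consider an auxiliary problem with a coefficient vector $a\in\mathbb R^D$ and a solution set $Y(a)$, where $Y$ has a semialgebraic graph. Suppose that there are continuous maps $\Phi$ and $\Psi$ such that, for each $d\in\Omega$, the set $Y(\Phi(d))$ is nonempty and $\Psi(d,s)\in Z(d)$ for all $s\in Y(\Phi(d))$. Then

$$D\ge mn-\min\{m,n\}.$$

In particular, if the auxiliary problem is the minimization of a quadratic function of $K$ nonnegative variables, then $K(K+3)/2\ge mn-\min\{m,n\}$.

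**Proof.** By (F2), $Y$ has a semialgebraic selection $\tau$ on its domain. Passing repeatedly to the set of discontinuities of the restriction of $\tau$ partitions this domain into at most $D+1$ sets, on each of which $\tau$ is continuous. The rule $d\mapsto\Psi(d,\tau(\Phi(d)))$ is continuous on each of their preimages under $\Phi$. Theorem 2 now gives the bound on $D$. A quadratic function of $K$ variables has $K(K+3)/2$ coefficients apart from its constant term. □

For $m=n$ this gives $K>k/\sqrt2-3$. The number $2k+1$ in [6] is thus asymptotically within a factor $2\sqrt2$ of the least possible for such reformulations.

Two exact values remain undetermined. Theorem 1 leaves a gap of $m+n$ when unstable programs are admitted, and Theorem 2 leaves a gap of $\min\{m,n\}$ for the best rule on stable programs. We also do not know whether an optimal label with $mn+1$ values can, like the rank, be computed in polynomial time.
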